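# How Many Candidates? Sharp Consistency Thresholds for Best-scored Random Density Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-scored random density forest of Hang and Wen selects each tree from $k$ random candidates by cross-validated likelihood, yet $k$ appears in none of its guarantees. This paper determines for which $k$ the $L_1$-consistency extends to the adaptive axis-parallel algorithm, grown with $n^\rho$ splits from a root cell that encloses the sample. Let $d\ge2$, let the tails decay like $r^{-\eta d}$, and put $a=(d-1)/(\eta d)$. First, if $a>\rho$ and the root is the bounding box, then polynomially many candidates are necessary and sufficient for bounded densities, and we find the exact exponent. Second, if the root is a bounding cube, then the forest without selection is consistent for every density in the tail class, and selection destroys this property once $k$ passes $n^{\kappa_+}$, where $\kappa_+=\frac2d(\sqrt a-\sqrt{a-\rho})^2$. Third, if $a<\rho$, the critical number of candidates jumps to $\exp(n^{\rho-a+o(1)})$. All thresholds are independent of the number of trees.

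## 1 Introduction

Density estimation is a basic tool of data analysis, and the first guarantee one asks of an estimator is consistency under $L_1$-norm. For histograms on data-dependent partitions, it holds when the cells shrink and the family of partitions is not too rich (Lugosi and Nobel, 1996). For a concrete algorithm, the difficulty is to decide whether the cells do shrink.

Purely random trees (Breiman, 2000) make this question tractable. On the unit cube, their consistency and bias were studied by Biau et al. (2008) and Arlot and Genuer (2014). Cuts that ignore the side lengths are known to produce elongated cells (Bettinger et al., 2026), a defect that random cut trees and Mondrian trees avoid (Guha et al., 2016; Mourtada et al., 2020). A second line of work concerns likelihood cross-validation. It is consistent for certain bounded, compactly supported densities (Chow et al., 1983), and it satisfies an oracle inequality when the candidates are bounded away from zero and infinity (van der Laan et al., 2004). It can fail under long tails, because isolated observations receive very small likelihoods (Schuster and Gregory, 1981; Hall, 1987).

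Hang and Wen (2019) combine the two ideas: every tree of their forest is the best of $k$ random candidates. They state a consistency theorem for all densities and convergence rates under three tail assumptions. Their proofs treat uniformly chosen cells in a deterministic cube and do not involve the selection. In their experiments, the sample votes for the cell to be split, and candidates are ranked by a cross-validated likelihood with a small positive floor. We ask how far the consistency theorem can be extended to this algorithm.

Our contributions are twofold. *(i)* We find how many candidates are needed. With too few, the $L_1$-error tends to its largest possible value $2$ for a smooth product density, however the cells and the candidates are chosen. The voting rule and the likelihood score attain the threshold. *(ii)* We find how many candidates are tolerated. Under heavy tails, scoring a polynomial number of candidates can turn a consistent forest into one whose error tends to $2$ along a subsequence. To our knowledge, no threshold of either kind was known.

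Section 2 defines the estimator, and Section 3 states and discusses the results. Section 4 contains the error analysis. All proofs are collected in Section 5, and Section 6 concludes.

## 2 Methodology

### 2.1 Notations

Let $d\ge2$. We observe $n$ independent points from a distribution $\mathrm P$ on $\mathbb R^d$ with density $f$, and $\mathrm D$ is their empirical measure. We write $|A|$ for Lebesgue measure, $B_r=[-r,r]^d$, $\mathbf 1=(1,\dots,1)$ and $L=\log n$. A *box* is a product of intervals.

For $\eta>0$, let $\mathcal P_\eta$ be the class of densities with $\mathrm P(B_r^c)=O(r^{-\eta d})$. Throughout,
$$\beta=\frac1{\eta d},\qquad a=(d-1)\beta,$$
and the number of splits is $p=n^{\rho+o(1)}$ with a fixed $\rho\in(0,1)$.

### 2.2 Adaptive Random Partitions

The root cell $R$ is either the *bounding box*, the smallest box containing the sample, or the *bounding cube*, the smallest $B_r$ containing it. A cell is cut in a uniformly chosen coordinate at a uniformly chosen position. Drawing all cuts independently in advance gives an infinite binary tree $Z$ whose nodes are boxes.

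A partition $\mathcal A$ is obtained by carrying out $p$ of these cuts, and $A(x)$ is its cell containing $x$. Fix $t\ge1$. At each step, the *adaptive rule* draws $t$ independent points from $\mathrm D$ and splits a cell that contains the most of them. The *uniform rule* splits a uniformly chosen cell. We use the adaptive rule unless stated otherwise.

### 2.3 Best-scored Random Density Forest

For a measure $\mathrm G$, put $f_{\mathrm G,\mathcal A}=\sum_{A\in\mathcal A}\mathrm G(A)1_A/|A|$. Divide the sample by index into a fixed number $V\ge2$ of folds whose sizes differ by at most one. Let $\mathrm D_v$ and $\mathrm D_{-v}$ be the empirical measures of fold $v$ and of its complement. For a fixed floor $\epsilon>0$, the score is
$$S(\mathcal A)=\frac1V\sum_{v=1}^V\int\log\bigl(1+f_{\mathrm D_{-v},\mathcal A}/\epsilon\bigr)\,d\mathrm D_v .$$
Maximizing $S$ is the same as minimizing the cross-validated negative log-likelihood of the estimate plus $\epsilon$, as in Sections 5.3 and 5.4 of Hang and Wen (2019).

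A best-scored tree is $f_{\mathrm D,\mathcal A}$, where $\mathcal A$ maximizes $S$ among $k=k_n$ candidates that are independent given the sample. The forest $\hat f$ averages $m=m_n\ge1$ such trees, where $m_n$ is arbitrary. It is *consistent for $f$* if $\mathbb E\|\hat f-f\|_1\to0$.

## 3 Main Results and Statements

For $a>\rho$, define
$$\kappa_-=\max_{s\in\{1,\dots,d-1\}}\frac{2s}d\bigl((d-s)\beta-\rho\bigr),\qquad \kappa_+=\frac2d\bigl(\sqrt a-\sqrt{a-\rho}\bigr)^2 .$$
Both numbers are positive.

### 3.1 Results on Too Few Candidates

**Theorem 1.** *Let $a>\rho$.*

*(i) With the bounding box and $k\ge n^\kappa$ for some $\kappa>\kappa_-$, the forest is consistent for every bounded $f\in\mathcal P_\eta$.*

*(ii) With the bounding box and $k\le n^\kappa$ for some $\kappa<\kappa_-$, there is a bounded, Lipschitz, infinitely differentiable product density $f\in\mathcal P_\eta$ with $\mathbb E\|\hat f-f\|_1\to2$. This holds for every rule for choosing the cells to be split and every rule for selecting among the candidates.*

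*(iii) With the bounding cube and any $k$, the forest is consistent for every bounded $f\in\mathcal P_\eta$.*

### 3.2 Results on Too Many Candidates

**Theorem 2.** *Let $a>\rho$ and $0<b<\rho$.*

*(i) With the bounding cube and $k\le n^\kappa$ for some $\kappa<\kappa_+$, the forest is consistent for every $f\in\mathcal P_\eta$.*

*(ii) With the bounding cube and $n^\kappa\le k\le\exp(n^b)$ for some $\kappa>\kappa_+$, there is $f\in\mathcal P_\eta$ with*
$$\limsup_{n\to\infty}\mathbb E\|\hat f-f\|_1=2. \tag{1}$$

*(iii) With the bounding box and any $k\le\exp(n^b)$, there is $f\in\mathcal P_\eta$ satisfying (1).*

For lighter tails, the threshold is no longer polynomial.

**Theorem 3.** *Let $a<\rho$, and use either root cell.*

*(i) If $\log k\le n^b$ for some $b<\rho-a$, the forest is consistent for every $f\in\mathcal P_\eta$.*

*(ii) If $n^{b_0}\le\log k\le n^b$ with $\rho-a<b_0\le b<\rho$, there is $f\in\mathcal P_\eta$ satisfying (1).*

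**Theorem 4.** *Let $\log k\ge n^b$ for some $b>\rho$. For either root cell, there is a density on $[0,1]^d$ with $\limsup\mathbb E\|\hat f-f\|_1\ge1/4$. This remains true for the uniform rule, and for any deterministic root $B_r$ with $1\le r\le n$.*

Densities with exponential tails or compact support belong to every $\mathcal P_\eta$. Hence Theorems 3(i) and 4 place the threshold for these two classes at $\log k=p^{1+o(1)}$.

### 3.3 Comments and Discussions

For example, take $d=2$, Cauchy tails and $p=n^{3/4}$. Then $\kappa_-=\kappa_+=1/4$. About $n^{1/4}$ candidates are needed to repair the bounding box for bounded densities, and the same number breaks the bounding cube for general ones. In any dimension, if $\eta d\le d-1$ and $k$ is bounded, then the bounding box fails for every $\rho<1$. The tail index that this forest requires thus grows linearly with $d$.

Informally, the root is much larger than the bulk of $\mathrm P$, so a tree must first shrink it in all coordinates. If some coordinates reach the scale of the bulk early, further cuts in them slice the bulk into many long cells, each of which must then be shortened separately. This can use up all $p$ splits. With the bounding box, selection is needed to find a rare tree whose coordinates arrive together. With the bounding cube they typically do arrive together. However, a small mass on thin parallel needles makes the likelihood prefer the rare trees in which they do not.

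This differs from the classical failure caused by isolated observations, which the floor removes. It is closer to the failure of least-squares cross-validation for peaked densities (Devroye, 1989), and to the examples of inconsistent maximum likelihood going back to Bahadur (1958). The closest geometric result is that of Bettinger et al. (2026): after $N$ uniform cuts along a predetermined path, the aspect ratio is at least $e^{\sqrt{N/d}}$ with probability at least $1/11$. We need the exact exponents of much larger deviations, for most cells of a tree at once.

Our results concern axis-parallel cuts, and the boundary values of the exponents are left open. Hang and Wen do not specify the root of their axis-parallel experiments; the bounding box is the one they describe for computing oblique volumes. Their rate theorems use a deterministic cube tuned to the tail and the smoothness, and are not contradicted here. Theorem 4 does show that their consistency theorem needs a restriction on $k$.

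## 4 Error Analysis

Put $Q=R\cap B_{\log L}$, and let $\lambda$ be the uniform distribution on $Q$. Statements hold for large $n$, constants may depend on all fixed parameters, and Lebesgue null sets are ignored. Vectors carry the maximum norm.

### 4.1 Bounding the Approximation Error Term

In this subsection the sample is held fixed, and we assume that
$$R\subset B_{n^\beta L}\quad\text{and every side of }Q\text{ is at least }1/L. \tag{2}$$

#### 4.1.1 A Fundamental Lemma

For an interior point $x$ of a box $A=\prod_i[A_i^-,A_i^+]$, define $\ell(A,x)\in\mathbb R^d$ by
$$\ell_i(A,x)=\log_n\sqrt{(x_i-A_i^-)(A_i^+-x_i)} .$$
The *core* of a box is obtained by removing a fraction $1/L$ from both ends of every side. It has relative volume at least $1-2d/L$. If $F$ is a box and $x$ lies in the core of $A\cap F$, then
$$\operatorname{side}_i(A\cap F)/L\le n^{\ell_i(A,x)}\le\operatorname{side}_i(A). \tag{3}$$

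The *shape* of a node $C$ with $\lambda(C)>0$ is $w(C)=\ell(C,x_C)$, where $x_C$ is the center of $C\cap Q$. Its coordinates are at most $\beta+o(1)$. On the core of $C\cap Q$, the distance to each face of $C$ is within a factor $L$ of its value at $x_C$. Hence, on that core,
$$\|\ell(C,x)-w(C)\|\le(\log L)/L. \tag{4}$$

Let $C_j(x)$ be the node containing $x$ that lies $j$ levels below $C$, and put $W_j=\ell(C,x)-\ell(C_j(x),x)$. We say that $x$ *follows* $C$ if it lies in the core of $C\cap Q$ and
$$\Bigl\|W_j-\frac j{2dL}\mathbf 1\Bigr\|\le\frac{(j+L)^{3/4}}L\qquad\text{for all }j\ge0. \tag{5}$$

**Lemma 5.** *For fixed $C$ and $x$, $(W_j)$ is a random walk with steps $Ye_I/(2L)$. Here $e_I$ is a uniformly chosen coordinate vector and $Y$ is an independent standard exponential variable. A fixed point of the core of $C\cap Q$ follows $C$ with probability at least $1-L^{-2}$.*

This elementary fact is a relative of the description of search paths by records (Devroye, 1988).

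#### 4.1.2 Targets

A box $A$ is *dense in* a set $K$ if $|A\cap K|\ge e^{-L^{3/4}}|A|$. A *target* is a set $K\subset Q$ consisting of $n^{\zeta+o(1)}$ disjoint boxes, called *blocks*, each with sides $n^{\sigma_1},\dots,n^{\sigma_d}$. Its uniform distribution is denoted by $\nu$.

We use only two targets. The first is $Q$ itself, with $\zeta=0$, $\sigma\to0$ and $\nu=\lambda$. The second is the following set of needles.

**Lemma 6.** *Let $Q=B_{\log L}$ and $0<\zeta<(d-1)z$. There is a deterministic target with $\sigma\to(-z,\dots,-z,0)$ that has the following properties.*

*(i) For fixed $\zeta'<\zeta$, every box $B$ with $\lambda(B)\ge n^{-\zeta'}$ satisfies $\nu(B)=(1+O(1/L))\lambda(B)$.*

*(ii) Every box dense in $K$ has sides at most $n^{\sigma_i+o(1)}$ and meets at most $n^{o(1)}$ blocks.*

Property (ii) also holds for $K=Q$, directly from the definition of a dense box.

#### 4.1.3 Shapes of the Candidates

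Put $\xi=1/(L^3\log(nk))$, and call a node $A$ *coarse* if $\lambda(A)>\xi$. Splitting all coarse nodes of $Z$ gives a partition $\mathcal C$, with cells $C(x)$. The next result says that selection has almost no influence below $\mathcal C$.

**Proposition 7.** *Let $\log k\le n^b$ with $0<b<\rho$. Let the target be $Q$, or needles with $\zeta>b$. With probability tending to one, every candidate has the following properties. The partition $\mathcal C$ has at most $2L^2/\xi$ cells, $\sum_{C\in\mathcal C}|\nu(C)-\lambda(C)|=O(1/L)$, and every $x$ outside a set of $\nu$-measure $O(1/L)$ follows $C(x)$.*

In particular,
$$\lambda(C(x))\ge\xi/L^3\quad\text{outside a set of }\lambda\text{-measure }2/L. \tag{6}$$

The influence above $\mathcal C$ is measured by
$$\Phi(u)=2\sum_iu_i-\frac2d\Bigl(\sum_i\sqrt{u_i}\Bigr)^2,\qquad u\in[0,\infty)^d .$$
This function is continuous, symmetric and positively homogeneous. It is convex because each $\sqrt{u_iu_j}$ is concave.

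**Proposition 8.** *Suppose that $w(R)\to\omega\in[0,\beta]^d$, and let $\gamma>0$. Each of the following holds with probability tending to one.*

*(i) Let $k\le n^\kappa$. In every candidate, outside a set of $\lambda$-measure $O(1/L)$, the shape $w(C(x))$ is within $\gamma$ of the compact set*
$$\mathcal S=\{\omega-u:\ 0\le u\le\omega,\ \Phi(u)\le\kappa\}.$$

*(ii) Let $0\le u\le\omega$, and suppose that $u=0$ or that $k\ge n^\kappa$ with $\kappa>\Phi(u)$. For either target, some candidate has a node $C\supset Q$ of depth $O(L)$ with $\|w(C)-(\omega-u)\|\le\gamma$, which is followed by all points outside a set of $\nu$-measure $O(1/L)$.*

#### 4.1.4 The Cost of Filling a Target

For $v\in\mathbb R^d$, put
$$g(v)=d\max_iv_i-\sum_iv_i,\qquad g^+(v)=d\max\{0,v_1,\dots,v_d\}-\sum_iv_i .$$
Both functions are Lipschitz, and they agree on nonnegative vectors. The function $g$ is sublinear and unchanged by adding multiples of $\mathbf 1$. It lies between $\max v-\min v$ and $d-1$ times this number, so $g(-v)\le(d-1)g(v)$.

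A partition *fills* $K$ if $A(x)\subset K$ and $\operatorname{diam}A(x)\le1/L$ for all $x\in K$, apart from a set of $\nu$-measure $O(1/L)$ and a union of cells of $\mathrm D$-measure at most $n^{-c}$, where $c>0$ is fixed.

**Proposition 9.** *Let $\gamma>0$.*

*(i) Under the assumptions and on the event of Proposition 7, every partition with $p$ splits taken from the tree of a candidate satisfies*
$$\nu\{x:\ A(x)\text{ is dense in }K,\ \ \zeta+g(w(C(x))-\sigma)>\rho+\gamma\}=O(1/L).$$

*(ii) Fix a tree and a family of disjoint nodes with at most $n^{\rho-\gamma}$ ancestors in all. Suppose that each member $C$ satisfies $\zeta+g^+(w(C)-\sigma)\le\rho-\gamma$, and that all points outside a set of $\nu$-measure $O(1/L)$ follow some member. Then the adaptive rule fills $K$ with probability at least $1-\exp(-n^{\rho-\gamma})$.*

### 4.2 Bounding the Estimation Error Term

Put $\phi(y)=y\log(1+y/\epsilon)$ and $H(\mathcal A)=\int\phi(f_{\mathrm P,\mathcal A})\,dx$. In this subsection, $\mathrm P$ may depend on $n$.

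**Lemma 10.** *There is $c>0$ such that, with probability tending to one, every family $\mathcal A$ of at most $p+1$ disjoint boxes satisfies $\sum_{A\in\mathcal A}|\mathrm D(A)-\mathrm P(A)|\le n^{-c}$. If $\|f\|_\infty\le n^{O(1)}$ and $n\mathrm P(B_{n^\beta L}^c)\to0$, then every such family also satisfies $|S(\mathcal A)-H(\mathcal A)|\le n^{-c}$.*

The last proposition shows how a vanishing mass can control the selection.

**Proposition 11.** *Let $\nu$ be uniform on a set $K$ for which $\Lambda=\log(1/|K|)$ lies between two positive multiples of $L$. Suppose that*
$$f=h_0+\delta1_K/|K|,\qquad0\le h_0\le L,\qquad\delta=L^{-1/2}, \tag{7}$$
*and that the conclusions of Lemma 10 hold. If some candidate has $H\ge\delta\Lambda-O(1)$, then the cells of the selected partition that are dense in $K$ have $\nu$-measure $1-O(L^{-1/5})$.*

## 5 Proofs

### 5.1 Proofs for Section 4

**Proof of Lemma 5.** Let $d_-$ and $d_+$ be the distances from $x$ to the two faces in the chosen coordinate. The cut falls on the side $\pm$ with probability $d_\pm/(d_-+d_+)$. It then multiplies $d_\pm$ by a uniform variable $e^{-Y}$, independent of the side and of the past. In both cases $d_-d_+$ is multiplied by $e^{-Y}$, which proves the first claim. By Bernstein's inequality, (5) fails at index $j$ with probability at most $2d\exp(-c\sqrt{j+L})$. The sum over $j$ is at most $L^{-2}$. ∎

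**Proof of Lemma 6.** Rescale the cross-section of $Q$ in the first $d-1$ coordinates to $[0,1)^{d-1}$. Fix a prime $q\ge d$, and call a product of $q$-adic intervals *elementary*. Put $j_1=\lfloor\zeta\log_qn\rfloor$ and $j_2=\lfloor z\log_qn\rfloor$. By Faure (1982), there are $q^{j_1}$ points such that every elementary box of volume $q^{-j_1}$ contains exactly one of them. Replace each point by the $q$-adic cube of side $q^{-j_2}$ containing it. The cubes are distinct because $(d-1)j_2\ge j_1$. Their products with the last side of $Q$ are the blocks.

Given an elementary box $E$, let $E'$ be the elementary box obtained by enlarging every side shorter than $q^{-j_2}$ to that length. The cubes cover the same proportion of $E$ as of $E'$. This proportion is
$$\text{equal to }q^{j_1-(d-1)j_2}\ \text{ if }|E'|\ge q^{-j_1},\qquad\text{at most }q^{-(d-1)j_2}/|E'|\ \text{ otherwise}. \tag{8}$$

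For (i), approximate the cross-section of $B\cap Q$ from inside and outside by a grid of elementary boxes whose sides are between $1/(qL)$ and $1/L$ times its own. These boxes have volume at least $q^{-j_1}$, so the first case of (8) applies to all of them.

For (ii), let $A$ be dense in $K$. Then so is $A\cap Q$, and the sides of the two boxes agree up to factors $n^{o(1)}$. Cover the cross-section of $A\cap Q$ by at most $2^{d-1}$ elementary boxes whose sides are between $1$ and $q$ times its own. The cubes cover a proportion $n^{-o(1)}$ of one of them, say $E$. The first value in (8) is polynomially small, so $|E'|\le n^{o(1)}q^{-(d-1)j_2}$. Every side of $E'$ is at least $q^{-j_2}$, and hence at most $n^{o(1)}q^{-j_2}$. Both claims follow. ∎

**Proof of Proposition 7.** Call a node *fair* if its cut lies in the middle half of the chosen side. By (2), a coarse node has volume at least $n^{-2}$, while $|R|\le n^{O(1)}$. It therefore has $O(L)$ fair ancestors. Fair nodes with the same number of fair ancestors are disjoint, so there are $O(L/\xi)$ fair coarse nodes.

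Inspect the coarse nodes in breadth-first order. Each is fair with probability $1/2$, independently of the past. By Chernoff's bound, there are more than $L^2/\xi$ of them with probability at most $\exp(-cL^2/\xi)=o(1/k)$. This bounds the size of $\mathcal C$.

For needles, fix $\zeta'\in(b,\zeta)$. Enlarging a box if necessary, Lemma 6(i) gives $\nu(C)\le2\max\{\lambda(C),n^{-\zeta'}\}\le2\xi$ for $C\in\mathcal C$. The cells with $\lambda(C)<2n^{-\zeta'}$ thus have total mass $o(1/L)$ under both measures. For the other cells, apply Lemma 6(i) to $C\cap Q$ and to its core. This gives the bound on $\sum|\nu(C)-\lambda(C)|$ and shows that the cores have total $\nu$-measure $1-O(1/L)$. For $\nu=\lambda$ these facts are immediate.

Given the cuts of the coarse nodes, the trees below the cells of $\mathcal C$ are independent and have their original law. Let $U_C\in[0,\nu(C)]$ be the $\nu$-measure of the points in the core of $C\cap Q$ that do not follow $C$. By Lemma 5, $\sum\mathbb EU_C\le L^{-2}$. Since $\sum\nu(C)^2\le2\xi$, Hoeffding's inequality bounds the probability of $\sum U_C>2/L$ by $\exp(-L^{-2}/\xi)=(nk)^{-L}$. A union bound over the candidates completes the proof. ∎

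**Proof of Proposition 8.** We use the classical exponential martingale and change of measure. For $u\ne0$, put $\pi_i=\sqrt{u_i}/\sum_j\sqrt{u_j}$. Where $u_i>0$, put $\theta_i(u)=1-1/(d\pi_i)$. Then
$$2\sum_{i:\,u_i>0}\theta_i(u)u_i=\Phi(u). \tag{9}$$

*(i)* Call $\theta\in(-\infty,1)^d$ admissible if $\sum_i(1-\theta_i)^{-1}=d$. For such $\theta$ and the walk of a fixed point started at $R$, the process $\exp(2L\langle\theta,W_j\rangle)$ is a martingale with mean one. By the maximal inequality, $\sup_j2\langle\theta,W_j\rangle$ exceeds $y$ with probability at most $n^{-y}$.

For $\tau>0$ the vector $\theta(u+\tau\mathbf 1)$ is admissible, and $2\langle\theta(u+\tau\mathbf 1),u\rangle\to\Phi(u)$ as $\tau\downarrow0$. So, for $\gamma'>0$, the compact set $\{u\in[0,\beta+1]^d:\Phi(u)\ge\kappa+2\gamma'\}$ is covered by finitely many half-spaces $\{2\langle\theta,u\rangle>\kappa+\gamma'\}$ with $\theta$ admissible. A fixed walk visits this set with probability $O(n^{-\kappa-\gamma'})$. By Fubini's theorem, Markov's inequality and a union bound, the points whose walk visits it have $\lambda$-measure at most $1/L$ in every candidate, with probability tending to one.

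Discard these points, those violating (6), and those outside the core of $Q$ or of $C(x)\cap Q$. For a remaining $x$, let $W$ be the position of its walk on reaching $C(x)$. By (4), $w(C(x))=\omega-W+o(1)$. Here $\xi=n^{-o(1)}$, so (3) and (6) give $w(C(x))\ge-o(1)$ coordinatewise. Thus $0\le W\le\omega+o(1)$ and $\Phi(W)<\kappa+2\gamma'$. For small $\gamma'$, the claim follows by compactness.

*(ii)* If $u=0$, take the root of the first candidate. Otherwise, multiply $u$ by a factor slightly below one, so that $u_i<\omega_i$ whenever $u_i>0$. Run the walk of the center of $Q$ for $J=\lfloor2L(\sum_i\sqrt{u_i})^2/d\rfloor$ steps. Change its law so that coordinate $i$ is chosen with probability $\pi_i$, and $Y$ is then exponential with mean $d\pi_i$. Leave the choice between the two faces unchanged.

Under the new law, with probability tending to one, $\|W_J-u\|\le L^{-1/4}$ and all $J$ values of $Y$ are at most $\sqrt L$. Given such steps, every side that is cut has length at least $n^c$ for some $c>0$. A cut can meet $Q$ only if the face that it replaces is within $e^{\sqrt L}\log L$ of the center. Such a face is chosen with probability at most $n^{-c+o(1)}$ at each step. Hence $Q$ stays uncut with probability tending to one.

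On this event, the likelihood ratio of the original law to the new one is
$$\exp\Bigl(-2L\sum_{i:\,u_i>0}\theta_i(u)W_{J,i}\Bigr)=n^{-\Phi(u)+o(1)},$$
by (9). Since $\kappa>\Phi(u)$, some candidate realizes the event with probability tending to one. Let $C$ be the node reached in the first such candidate.

In both cases, the tree below $C$ has its original law, and the core of $Q$ has $\nu$-measure $1-O(1/L)$. Lemma 5 and Markov's inequality give the last assertion. ∎

**Proof of Proposition 9.** *(i)* By Lemma 6(ii), there are at most $n^{\rho+o(1)}$ nonempty pieces $A\cap F$, where $A$ is a dense cell and $F$ is a block. After discarding $\nu$-measure $O(1/L)$, we may assume that $x$ follows $C=C(x)$ and lies in the core of a piece of $\nu$-measure at least $n^{-\rho-o(1)}$. Put $v=\ell(A,x)-\sigma$. By (3) and Lemma 6(ii),
$$\max_iv_i\le o(1),\qquad\sum_iv_i\ge\zeta-\rho-o(1).$$
So $v$ is bounded and $\zeta+g(v)\le\rho+o(1)$.

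If $A=C_j(x)$, then (4), (5) and the boundedness of $v$ force $j=O(L)$. Hence $v$ differs from $w(C)-\sigma$ by a multiple of $\mathbf 1$ plus $o(1)$, and the claim follows.

Otherwise $A$ is a strict ancestor of $C$, so $\lambda(A)>\xi$. For needles this is impossible, since $\lambda(A)\le n^{-(d-1)z+o(1)}$ and $(d-1)z>\zeta>b$. For $K=Q$, the sides of $C\subset A$ are at most $n^{o(1)}$. Then (3) and (6) give $g(w(C))\le b+o(1)<\rho$, outside a further set of measure $2/L$.

*(ii)* For a member $C$, put $v=w(C)-\sigma$, $v^*=\max\{0,v_1,\dots,v_d\}$ and $j=\lceil2dL(v^*+L^{-1/8})\rceil=O(L)$. If $x$ follows $C$, then
$$\ell(C_j(x),x)-\sigma=v-(v^*+L^{-1/8})\mathbf 1+O(L^{-1/4}). \tag{10}$$
Since $j$ depends only on $C$, the distinct nodes $C_j(x)$ are disjoint. After discarding $\nu$-measure $O(1/L)$, we may assume that $x$ lies in the core of its block $F$ and in the core of $C_j(x)\cap F$.

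By (3) and (10), the sides of $C_j(x)\cap F$ are at most $L^{-2}$ times those of $F$. This intersection therefore does not reach the boundary of $F$. Consequently $C_j(x)\subset F$, and its diameter is at most $1/L$. The right inequality in (3) gives
$$\nu(C_j(x))\ge n^{-\zeta-g^+(v)-o(1)}\ge n^{-\rho+\gamma-o(1)}.$$
So the set $T$ of all strict ancestors of these nodes has at most $n^{\rho-\gamma+o(1)}$ elements.

As the partition grows, the $\mathrm D$-measure of its cells that belong to $T$ cannot increase. While it exceeds $n^{-\gamma/(2t)}$, all $t$ votes fall in such cells with probability at least $n^{-\gamma/2}$, and an element of $T$ is then split. Since $pn^{-\gamma/2}=n^{\rho-\gamma/2+o(1)}$, Chernoff's bound shows that this measure ends above $n^{-\gamma/(2t)}$ with probability at most $\exp(-n^{\rho-\gamma})$. Every remaining $x$ whose final cell is not in $T$ has $A(x)\subset C_j(x)$. ∎

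**Proof of Lemma 10.** Boxes form a VC class. By the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), with probability tending to one,
$$\bigl|\sqrt{\mathrm G(A)}-\sqrt{\mathrm P(A)}\bigr|=O\bigl(\sqrt{L/n}\bigr)$$
uniformly over boxes $A$ and over $\mathrm G\in\{\mathrm D,\mathrm D_v,\mathrm D_{-v}\}$. The Cauchy–Schwarz inequality then bounds the sum in the first claim by $O(\sqrt{pL/n})$.

For the second claim, put $c_0=(1-\rho)/4$. The logarithms in $H$ are $O(L)$. If $\mathrm P(A)\ge n^{-1+2c_0}$, then $\mathrm G(A)/\mathrm P(A)=1+O(\sqrt L\,n^{-c_0})$. These cells contribute $O(L^{3/2}n^{-c_0})$ to $|S-H|$.

The other cells have total mass at most $n^{-2c_0+o(1)}$ under $\mathrm P$ and under each $\mathrm D_v$. It remains to show that their logarithms in $S$ are $O(L)$. By the assumptions on $f$ and a union bound, with probability tending to one, any two observations differ by at least $n^{-O(1)}$ in every coordinate. A cell that contributes to $S$ contains two observations, so its volume is at least $n^{-O(1)}$, as required. ∎

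**Proof of Proposition 11.** Write $f_{\mathrm P,\mathcal A}=\bar h_0+\delta h$, where $\bar h_0\le L$ and $h=f_{\nu,\mathcal A}$. The inequalities $1+(L+y)/\epsilon\le(1+L/\epsilon)(1+y/L)$ and $L\log(1+y/L)\le y$ give
$$H(\mathcal A)\le\log(1+L/\epsilon)+\delta+\delta\int\log(1+h)\,d\nu .$$
We have $h\le e^\Lambda$ everywhere, and $h\le e^{\Lambda-L^{3/4}}$ outside the union $U$ of the dense cells. Thus
$$H(\mathcal A)\le\delta\Lambda-L^{1/4}\nu(U^c)+O(\log L).$$
By Lemma 10, the selected partition has $H\ge\delta\Lambda-O(1)$. Hence $\nu(U^c)=O(L^{-1/4}\log L)$. ∎

### 5.2 Proofs for Section 3

We first make some reductions. With probability tending to one, the conclusions of Lemma 10 hold and $R\subset B_{n^\beta L}$. Since $\mathrm D(R)=1$, we then have $\mathrm P(Q)\to1$, and absolute continuity gives the rest of (2). We condition on an arbitrary sequence of such samples. Passing to subsequences, we may assume that $w(R)\to\omega\in[0,\beta]^d$. For the bounding cube, all coordinates of $\omega$ are equal.

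A subset of $Q$ of $\lambda$-measure $O(L^{-1/5})$ has Lebesgue measure $o(1)$, and hence $\mathrm P$-measure $o(1)$. This has two consequences.

**(A)** *If $\mathcal A$ fills $Q$, then $f_{\mathrm P,\mathcal A}$ and $f_{\mathrm D,\mathcal A}$ tend to $f$ in $L_1$.* By Lemma 10, the cells of diameter at most $1/L$ have $\mathrm P$-measure $1-o(1)$. The error of $f_{\mathrm P,\mathcal A}$ outside them is therefore $o(1)$. On them, approximate $f$ by a continuous function of compact support and use that averaging contracts $L_1$. Lemma 10 transfers the result to $f_{\mathrm D,\mathcal A}$. By convexity, consistency of one best-scored tree implies that of the forest.

**(B)** *Suppose that, with probability tending to one, the selected cells that are dense in $Q$ have $\lambda$-measure $O(L^{-1/5})$. Then $\mathbb E\|\hat f-f\|_1\to2$.* These cells have $\mathrm P$-measure $o(1)$, and so $\mathrm D$-measure $o(1)$. The other cells contribute at most $e^{-L^{3/4}}$ to $\int_Qf_{\mathrm D,\mathcal A}$. By linearity, $\mathbb E\int_Q\hat f\to0$. Finally, $\|\hat f-f\|_1\ge2(\mathrm P(Q)-\int_Q\hat f)$.

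**Proof of Theorem 1.** *(i)* Choose $\rho'<\rho$ so close to $\rho$ that the formula for $\kappa_-$ with $\rho'$ in place of $\rho$ stays below $\kappa$. We claim that there is $u$ with
$$0\le u\le\omega,\qquad g(\omega-u)\le\rho',\qquad\Phi(u)<\kappa .$$
By convexity of $g$ and $\Phi$, it suffices to check this at the vertices of $[0,\beta]^d$. Suppose that $s$ coordinates of the vertex equal $\beta$. If $s\in\{0,d\}$, take $u=0$. Otherwise take $u_i=(\beta-\rho'/(d-s))_+$ in these coordinates and $u_i=0$ in the rest. Then $g(\omega-u)\le\rho'$ and $\Phi(u)=\frac{2s}d((d-s)\beta-\rho')_+<\kappa$.

By Propositions 8(ii) and 9(ii), some candidate fills $Q$ with probability tending to one. On $[0,\|f\|_\infty]$, the function $\phi$ is Lipschitz, $\phi''\ge1/(\epsilon+\|f\|_\infty)$, and $\phi(0)=\phi'(0)=0$. Taylor expansion around the cell averages, and around zero outside $R$, gives constants $c_1,c_2>0$ such that every partition satisfies
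$$c_1\|f-f_{\mathrm P,\mathcal A}\|_2^2\le\int\phi(f)\,dx-H(\mathcal A)\le c_2\|f-f_{\mathrm P,\mathcal A}\|_1 .$$
By (A), the right side tends to zero for the filling candidate. By Lemma 10, the left side then tends to zero for the selected one. Since $f_{\mathrm P,\mathcal A}$ is nonnegative with integral at most one, Scheffé's argument gives convergence in $L_1$. Lemma 10 finishes the proof.

*(ii)* Let $s$ attain the maximum defining $\kappa_-$. Take independent coordinates. The first $s$ have density proportional to $(1+x^2)^{-(1+\eta d)/2}$, and the others are standard normal. The sample extremes are $\pm n^{\beta+o(1)}$ in the first group and of order $\pm\sqrt L$ in the second. So $\omega_i=\beta$ for $i\le s$, and $\omega_i=0$ otherwise.

If $0\le u\le\omega$ and $g(\omega-u)\le\rho$, then $(d-s)(\beta-u_i)\le\rho$ for every $i\le s$. By the Cauchy–Schwarz inequality,
$$\Phi(u)\ge2(1-s/d)\sum_{i\le s}u_i\ge\kappa_->\kappa .$$
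Thus $\min_{\mathcal S}g>\rho$. By Propositions 8(i) and 9(i), the cells dense in $Q$ have $\lambda$-measure $O(1/L)$ in every $p$-split partition taken from any of the $k$ trees. Apply (B).

*(iii)* Here $g(\omega)=0$, so the proof of (i) applies with $u=0$ and any $k$. ∎

**Proof of Theorem 2(i).** Let $0\le u\le\omega$. By symmetry, assume that $u_d$ is the smallest coordinate, and let $\bar u\le\beta$ be the mean of the others. Then $g(\omega-u)=(d-1)(\bar u-u_d)$. If this is at least $\rho$, symmetry and convexity of $\Phi$ give
$$\Phi(u)\ge\frac{2(d-1)}d\bigl(\sqrt{\bar u}-\sqrt{u_d}\bigr)^2\ge\frac{2(d-1)}d\Bigl(\sqrt\beta-\sqrt{\beta-\tfrac\rho{d-1}}\Bigr)^2=\kappa_+ .$$
Hence $\max_{\mathcal S}g^+<\rho$. By Propositions 7 and 8(i), Proposition 9(ii) applies in every candidate to the cells of $\mathcal C$ whose shape is close to $\mathcal S$. By a union bound, all candidates fill $Q$ with probability tending to one. Apply (A). ∎

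**Proof of Theorem 3(i).** We may assume $b>0$. Let $C\in\mathcal C$ satisfy $\lambda(C)\ge\xi/L^3$. The sides of $C\cap Q$ are at most $2\log L$, and their product is at least $n^{-b-o(1)}$. By (3), the absolute values of the negative coordinates of $w(C)$ sum to at most $b+o(1)$. All coordinates are at most $\beta+o(1)$, so
$$g^+(w(C))\le(d-1)\beta+b+o(1)=a+b+o(1).$$
By (6) and Proposition 7, Proposition 9(ii) applies to these cells for any $\gamma\in(0,\rho-a-b)$. Its failure probability is $o(1/k)$. So all candidates fill $Q$ with probability tending to one, and (A) applies. ∎

The remaining examples use one construction. Suppose we are given a bounded density $f_0\in\mathcal P_\eta$ and sets $K_n\subset B_{\log\log n}$. For a sequence $(n_j)$, put $\delta_j=(\log n_j)^{-1/2}$ and
$$f=\Bigl(1-\sum_j\delta_j\Bigr)f_0+\sum_j\delta_j\frac{1_{K_{n_j}}}{|K_{n_j}|}. \tag{11}$$
Choose the sequence so sparse that $\sum_j\delta_j\le1/2$, $\sum_j\delta_j(\log\log n_j)^{\eta d}<\infty$, and, for every $j$,
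$$\sum_{i>j}\delta_i\le n_j^{-2},\qquad\|f_0\|_\infty+\sum_{i<j}\frac{\delta_i}{|K_{n_i}|}\le\log n_j .$$
Then $f\in\mathcal P_\eta$. At sample size $n=n_j$, return the mass of the terms $i>j$ to $f_0$. This changes the law of the sample by at most $1/n$ in total variation, so we may work with the modified density. It has the form (7) and is at most $2f$. The latter bound keeps all the reductions above valid along $(n_j)$.

**Proof of Theorems 2(ii), 2(iii) and 3(ii).** Let $f_0$ have independent coordinates. The first $d-1$ are standard normal, and the last has density proportional to $(1+x^2)^{-(1+\eta d)/2}$. We choose $z$ with $(d-1)z>\rho$ as follows.

- For Theorem 2(ii), put $u=(\beta,\dots,\beta,\beta-z)$. At $z=\rho/(d-1)$ we have $\Phi(u)=\kappa_+$. Take $z<\beta$ slightly larger, so that $\Phi(u)<\kappa$.
- For Theorem 2(iii), take $z=\beta$ and $u=0$.
- For Theorem 3(ii), take $b'\in(\rho-a,b_0)$ and $z=\beta+b'/(d-1)$.

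Next choose $\zeta\in(b,\rho)$ and $\gamma>0$ such that
$$(d-1)(z-\rho+\zeta-\gamma)>\rho+\gamma. \tag{12}$$
Define $f$ by (11) with the needles of Lemma 6, and let $n$ run through $(n_j)$. With probability tending to one, $R\supset B_{1+\log L}$, so $Q=B_{\log L}$. Moreover, $\omega=\beta\mathbf 1$ for the cube and $\omega=(0,\dots,0,\beta)$ for the box. Finally, $\Lambda=((d-1)z-\zeta+o(1))L$. The following steps hold with probability tending to one.

*Step 1: some candidate fills the needles.* In the first two cases, $\omega-u-\sigma\to z\mathbf 1$, where $g^+$ vanishes. Since $\zeta<\rho$, Propositions 8(ii) and 9(ii) apply.

In the third case, prescribe the top of a tree. It first makes $2(d-1)$ cuts just outside the faces of $Q$ in the first $d-1$ coordinates. It then halves these coordinates repeatedly, until the cross-section of $Q$ is a regular grid of $n^{b'+o(1)}$ cubes. Prescribe each position to within $1/n$. Each cut complies with conditional probability at least $n^{-O(1)}$, so a tree complies with probability at least $\exp(-n^{b'+o(1)})$. As $b'<b_0$, some candidate does.

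In the first such candidate, the grid cells satisfy $w(C)-\sigma=\beta\mathbf 1+o(1)$, and the trees below them have their original law. By Lemma 6(i), Lemma 5 and Markov's inequality, all points outside a set of $\nu$-measure $O(1/L)$ follow their grid cell. Proposition 9(ii) applies again.

*Step 2: the selected tree has the shape of the needles.* In a partition that fills $K$, the exceptional cells have $\mathrm P$-measure $O(n^{-c})$ by Lemma 10, and hence $\nu$-measure $O(n^{-c}/\delta)$. Therefore
$$H\ge\delta\bigl(1-O(1/L)\bigr)\log\frac\delta{\epsilon|K|}\ge\delta\Lambda-O(1).$$
By Propositions 11 and 9(i), the selected tree satisfies
$$g(w(C(x))-\sigma)\le\rho-\zeta+\gamma \tag{13}$$
outside a set of $\nu$-measure $O(L^{-1/5})$. Condition (13) depends only on $C(x)$. By Proposition 7, it therefore also holds outside a set of $\lambda$-measure $O(L^{-1/5})$.

*Step 3: the bulk is lost.* Where (13) holds, the properties of $g$ and (12) give
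$$g(w(C))\ge g(\sigma)-g(\sigma-w(C))\ge(d-1)(z-\rho+\zeta-\gamma)-o(1)>\rho+\gamma .$$
Now use Proposition 9(i) with the target $Q$. The selected cells that are dense in $Q$ have $\lambda$-measure $O(L^{-1/5})$, and (B) gives (1). ∎

**Proof of Theorem 4.** Put $N=\lfloor p/2\rfloor-d$. Use (11) with $f_0(x)=2x_d$ on $[0,1]^d$ and the comb
$$K_n=\bigcup_{i=1}^N\Bigl[\frac{i-1/2}N,\ \frac{i-1/2}N+n^{-2}\Bigr]\times[0,1]^{d-1}.$$
With probability tending to one, the sample has points on both sides of the comb in the first coordinate, and $R$ contains all but a fraction $n^{-1/3}$ of each tooth.

Prescribe a candidate as follows. It first replaces each face of $R$ lying more than $2/n$ outside the unit cube by one at most $1/n$ outside it. It then isolates the teeth from left to right, cutting at most $n^{-3}$ outside each of their two faces. The cell to be split always contains the rightmost observation. So either rule chooses it with probability at least $n^{-t}$, and the cut complies with probability at least $n^{-O(1)}$. The total probability is at least $e^{-O(pL)}$, and some candidate complies with probability tending to one.

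The cell around each tooth then has $\nu(A)\ge(1-n^{-1/3})/N$ and $|A|\le2|K|/N$. Any remaining cuts can only increase $H$, by Jensen's inequality. So $H\ge\delta\Lambda-O(1)$. By Proposition 11, the selected cells that are dense in $K$ have $\nu$-measure $1-o(1)$. A box meeting two teeth has a proportion $O(Nn^{-2})$ in $K$. Hence a dense cell meets only one tooth, and its first side is at most $n^{-2+o(1)}$.

For $y\in[0,1]^{d-1}$, consider the segment $[0,1]\times\{y\}$. Let $M(y)$ count the teeth inside which it meets no dense cell, so that $\int M(y)\,dy=o(N)$. The segment meets a dense cell at each other tooth, and a further cell between any two consecutive such teeth. It thus meets at least $2(N-M(y))-1$ cells. Let $\chi(A)\le1$ be the measure of the set of $y$ whose segment meets $A$. There are $2N+O(1)$ cells, so integrating over $y$ gives
$$\sum_A(1-\chi(A))=o(N). \tag{14}$$

Call $A$ *long* if the first side of $A\cap[0,1]^d$ has length $l>3/N$. A long cell is not dense, and this side spans at least $lN/3$ whole teeth. So long cells cover at most $3M(y)/N$ of each segment, and their total volume in the unit cube is $o(1)$. Applying (14) to the other cells, we obtain $\sum_A(1-\chi(A))|A\cap[0,1]^d|=o(1)$. By absolute continuity and Lemma 10, $\sum_A(1-\chi(A))\mathrm D(A)=o(1)$.

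Let $\psi(x)=\operatorname{sign}(x_d-1/2)1_{[0,1]^d}(x)$. The last side of $A\cap[0,1]^d$ is at least $\chi(A)$, so $|\int_A\psi|\le2(1-\chi(A))|A|$. It follows that $\mathbb E\int\psi\hat f\to0$ along $(n_j)$. On the other hand, $\int\psi f_0=1/2$ and $\psi$ integrates to zero over each comb, so $\int\psi f\ge1/4$. Since $|\psi|\le1$, the claim follows. ∎

## 6 Conclusion

We have determined, at the level of exponents, the numbers of candidates for which the adaptive best-scored density forest is consistent under polynomial tails, exponential tails and compact support. Under heavy tails, the same rare tree shapes explain both why selection is needed and why it can do harm, and adding trees changes neither threshold. The behavior at the critical exponents, the convergence rates between them, and the corresponding thresholds for oblique cuts remain open.
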